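# A SHORT CONVERGENCE PROOF FOR THE APPROXIMATE PROXIMAL METHOD FOR DC FUNCTIONS

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short, self-contained proof of the theorem of Moudafi and Maingé on the approximate proximal method for a DC function $f=g-h$. If $f$ is bounded below, the errors are summable and the proximal parameters are bounded away from zero, then the values converge and the scaled steps tend to zero. If the primal and dual sequences are also bounded, their cluster points are critical. All these conclusions follow from one identity between Fenchel–Young gaps. The proof covers unbounded proximal parameters, which the theorem allows but for which the original argument is incomplete.

*Mathematics subject classification:* 49J53, 65K10, 90C26.

*Key words:* DC minimization, Critical points, Approximate subdifferentials, Fenchel–Young gap.

## 1. Introduction

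Sun, Sampaio and Candido [11] proposed to seek critical points of $g-h$ by alternating a subgradient step on $h$ with a proximal step on $g$. Moudafi and Maingé [7, Theorem 2.1] stated a convergence theorem for the version in which both steps use approximate subgradients. Their proof establishes a descent inequality and shows by contradiction that the values cannot have two cluster points. It then uses the closedness of the approximate subdifferential and finishes by duality. The closedness step needs the consecutive iterates $x_k$ and $x_{k+1}$ to have the same limit along a subsequence. This holds when the proximal parameters are bounded, but it can fail under the stated hypotheses (see Section 2.2). Later analyses of related schemes also rely on vanishing steps, which they obtain from bounded parameters [2, 10, 12] or from strong convexity [6].

The aim of this note is to prove the theorem as stated by a simpler argument. We write the two steps of the method as bounds on two Fenchel–Young gaps, exchange $x_k$ and $x_{k+1}$ in these gaps, and sum the resulting identity over $k$.

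The ingredients have precedents. For the exact DC algorithm (DCA), Pham Dinh and Le Thi [8] use conjugate functions to prove primal and dual criticality of cluster points. In that setting, our identity (2.1) reduces to the known splitting of the decrease into two Bregman distances; see the proof of [9, Proposition 2.1], and [4] for the Bregman viewpoint. One of these distances serves as a criticality measure in [1, 9]. Regarding a subgradient at one point as an approximate subgradient at another is the idea of the transportation formula [5, Proposition XI.4.2.2], used for convex proximal methods in [3]. Our contribution is to keep the splitting as an equality in the approximate proximal setting, where it yields the whole theorem. No result from these works is needed below.

Let $g,h:\mathbb R^n\to\mathbb R\cup\{+\infty\}$ be proper, convex and lower semicontinuous, with $\operatorname{dom}g\cap\operatorname{dom}h\ne\emptyset$, and put $f=g-h$. The primal and dual problems are

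$$\min_{x\in\mathbb R^n}\,(g(x)-h(x))\qquad\text{and}\qquad\min_{w\in\mathbb R^n}\,(h^*(w)-g^*(w)),$$

where $g^*(w)=\sup_u(\langle w,u\rangle-g(u))$ and $h^*$ is defined likewise. A point $x$ is *critical* for $g-h$ if $\partial g(x)\cap\partial h(x)\neq\emptyset$. A point $w$ is critical for $h^*-g^*$ if $\partial h^*(w)\cap\partial g^*(w)\ne\emptyset$. For $\varepsilon\ge0$, the relation $v\in\partial_\varepsilon g(x)$ means that $x\in\operatorname{dom}g$ and

$$g(u)\ge g(x)+\langle v,u-x\rangle-\varepsilon\qquad\forall u\in\mathbb R^n. \tag{1.1}$$

The *Fenchel–Young gaps* of $g$ and $h$ are

$$G(x,v)=g(x)+g^*(v)-\langle v,x\rangle,\qquad H(x,w)=h(x)+h^*(w)-\langle w,x\rangle .$$

We use three immediate properties of $G$, which $H$ shares.

**(a)** $G\geq0$, and $G(x,v)\le\varepsilon$ if and only if $v\in\partial_\varepsilon g(x)$. This is the definition of $g^*$ together with (1.1).

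**(b)** $G$ is lower semicontinuous, because $g$ is so and $g^*$ is a supremum of affine functions.

**(c)** If $G(x,v)=0$, then $v\in\partial g(x)$ and $x\in\partial g^*(v)$. The first inclusion is (a). The second holds because $g^*(y)\ge\langle y,x\rangle-g(x)=g^*(v)+\langle y-v,x\rangle$ for all $y$.

## 2. The Approximate Proximal Algorithm

### 2.1 Convergence of the Method

The scheme of [7] uses parameters $c_k>0$ and tolerances $\varepsilon_k\ge0$.

**Algorithm (PMDC).**

*Step 1:* Choose $x_0$ and set $k=0$.

*Step 2:* Choose $w_k\in\partial_{\varepsilon_k}h(x_k)$.

*Step 3:* Choose $x_{k+1}\in(I+c_k\partial_{\varepsilon_k}g)^{-1}(x_k+c_kw_k)$, that is,

$$v_k:=w_k+c_k^{-1}(x_k-x_{k+1})\in\partial_{\varepsilon_k}g(x_{k+1}).$$

Replace $k$ by $k+1$ and return to Step 2.

The theorem concerns infinite sequences, so we omit the stopping test $x_{k+1}=x_k$ of [7].

**Theorem 2.1** (Moudafi and Maingé). *Let $(x_k)$ and $(w_k)$ be generated by PMDC. Suppose that $f$ is bounded below, that $c_k\ge c>0$ for all $k$, and that $\sum_k\varepsilon_k<+\infty$. Then $(f(x_k))$ converges and $c_k^{-1}\|x_k-x_{k+1}\|\to0$. If $(x_k)$ and $(w_k)$ are also bounded, then every cluster point of $(x_k)$ is critical for $g-h$, and every cluster point of $(w_k)$ is critical for $h^*-g^*$.*

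*Proof.* For $k\ge1$, Steps 2 and 3 and (a) show that $g(x_k)$, $h(x_k)$, $g^*(v_k)$ and $h^*(w_k)$ are finite. Define the nonnegative numbers

$$
\begin{aligned}
e_k&=G(x_{k+1},v_k)+H(x_k,w_k),\\
r_k&=G(x_k,v_k)+H(x_{k+1},w_k)+c_k\|v_k-w_k\|^2 .
\end{aligned}
$$

By (a), $e_k\le2\varepsilon_k$. In the difference $r_k-e_k$ the conjugates cancel. So do the inner products, since $c_k\|v_k-w_k\|^2=\langle v_k-w_k,x_k-x_{k+1}\rangle$. What remains is

$$r_k-e_k=f(x_k)-f(x_{k+1}), \tag{2.1}$$

and hence

$$\sum_{k=1}^N r_k=f(x_1)-f(x_{N+1})+\sum_{k=1}^N e_k .$$

As $\sum e_k$ converges and $f$ is bounded below, $\sum r_k$ converges. The same equality then shows that $f(x_{N+1})$ converges. Moreover,

$$c_k^{-1}\|x_k-x_{k+1}\|=\|v_k-w_k\|\le\sqrt{r_k/c}\to0 .$$

If both sequences are bounded, any cluster point of either one is a component of a cluster point $(x_\infty,w_\infty)$ of $(x_k,w_k)$. Along the corresponding subsequence, $v_k\to w_\infty$ as well. Since

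$$G(x_k,v_k)+H(x_k,w_k)\le r_k+e_k\to0,$$

(b) gives $G(x_\infty,w_\infty)=H(x_\infty,w_\infty)=0$. By (c),

$$w_\infty\in\partial g(x_\infty)\cap\partial h(x_\infty)\qquad\text{and}\qquad x_\infty\in\partial g^*(w_\infty)\cap\partial h^*(w_\infty).\qquad\square$$

**Remark 2.1.** The descent inequality of [7],

$$f(x_{k+1})\le f(x_k)-c_k^{-1}\|x_k-x_{k+1}\|^2+2\varepsilon_k,$$

is what is left of (2.1) after bounding $e_k$ by $2\varepsilon_k$ and discarding the two gaps in $r_k$. The discarded term $G(x_k,v_k)$ is the one that places both approximate subgradients at the same point $x_k$. Keeping it removes any need to show that $x_k$ and $x_{k+1}$ are close.

The contradiction argument in [7] could be shortened by quoting a lemma on almost decreasing sequences. That version would still depend on the lemma, and would still be complete only for bounded $(c_k)$. The proof above needs no such lemma, and it obtains the primal and dual conclusions from the same passage to the limit.

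### 2.2 The Case of Unbounded Parameters

The following example plays no part in the proof. It shows that the hypotheses of Theorem 2.1 do not force the steps to vanish.

**Example.** Let $n=1$, let $g$ be the indicator function of $[-1,1]$, and let $h=0$. Take

$$c_k=2^k,\qquad\varepsilon_k=2^{2-k},\qquad x_k=(-1)^k,\qquad w_k=0 .$$

Then $v_k=2^{1-k}(-1)^k$ and $g^*(v)=|v|$, so

$$G(x_{k+1},v_k)=|v_k|-v_kx_{k+1}=2^{2-k}=\varepsilon_k .$$

By (a), these sequences are generated by PMDC. They satisfy every hypothesis of Theorem 2.1, yet $|x_k-x_{k+1}|=2$ for all $k$. Passing to the limit in Steps 2 and 3 along even $k$, as in [7], gives $0\in\partial h(1)$ and $0\in\partial g(-1)$. These inclusions are at different points, so they do not establish criticality. The proof above uses $G(x_k,v_k)$ instead, which here equals $0$, and obtains $0\in\partial g(1)\cap\partial h(1)$.

**Conclusion.** The theorem of Moudafi and Maingé holds under its original hypotheses, with no upper bound on the proximal parameters. Its proof reduces to summing the identity (2.1) and using the lower semicontinuity of the Fenchel–Young gap. The exact method of Sun, Sampaio and Candido is the case $\varepsilon_k=0$.
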